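\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\MDP}{\mathrm{MDP}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{Frequentist Validity of Bayes Multiple Decision Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayes multiple decision function for $M$ simultaneous tests comes with its own error report, the posterior expected false discovery proportion. This report is correct on average over the prior. We show that, under the usual hierarchical prior, it is also valid up to an absolute constant at every fixed state of reality. For independent tests of a simple null against a simple alternative, the ratio of the realized to the reported false discovery proportion has expectation at most $10$. The bound holds for every $M$, every pair of distributions, every number of false nulls and every permutation-symmetric procedure. Hence posterior control at level $\alpha$ gives frequentist false discovery rate (FDR) control at level $10\alpha$. For composite alternatives with $d$ components the worst-case factor has exact order $d^2$. In the simple setting, once the oracle Benjamini--Hochberg procedure makes many discoveries, the Bayes procedure agrees with it, uniformly in the sparsity and the signal strength. For heterogeneous tests whose non-null observations are arbitrarily dependent and arbitrarily misspecified, we bound the expected number of false discoveries by about $\alpha$ times one plus the number of false nulls. This cannot be upgraded to an FDR bound: a correctly specified frailty model can have FDR arbitrarily close to one.
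\end{abstract}

\noindent{\bf Keywords}: Benjamini--Hochberg procedure, Compound decision, False discovery rate, Frailty, Hierarchical prior, Local false discovery rate, Multiplicity adjustment.

\section{Introduction}\label{sec:intro}

High-throughput experiments routinely call for thousands of binary decisions to be made from a single data set $\X=(X_1,\dots,X_M)$. There is an unknown state of reality $\bt\in\{0,1\}^M$, where $\theta_m=1$ means that the $m$th null hypothesis is false. The analyst picks an action $\ba\in\{0,1\}^M$, where $a_m=1$ is a discovery. Wu and Pe\~na (2011) studied this problem for a class of losses that includes the false discovery proportion (FDP), and derived the Bayes multiple decision function (BMDF). Related Bayesian formulations appear in Storey (2003), M\"uller et al.\ (2004), Scott and Berger (2006) and Sun and Cai (2007).

The guarantees of a BMDF are averages over a prior on $\bt$. The guarantee of the procedure of Benjamini and Hochberg (1995), abbreviated BH, holds at each $\bt$. Wu and Pe\~na found in simulations that the two behave almost identically when some prior parameters are estimated from the data, and they asked whether empirical Bayes procedures are equivalent to BH in some sense. Behind their question lies a basic one. It is often said that learning the proportion of false nulls, by giving it a prior of its own, corrects for multiplicity automatically (Scott and Berger, 2006, 2010). Does this correction protect the false discovery rate (FDR) at the $\bt$ that actually holds?

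The answers we know of are numerical or asymptotic, or else they modify the procedure. The uniform prior on the proportion goes back to Robbins (1951), and Gilliland, Hannan and Huang (1976) proved its asymptotic optimality for the average number of errors. Bogdan, Ghosh and Tokdar (2008) compared Bayes rules with BH by simulation. Large-sample connections between the two approaches in mixture models are given by Genovese and Wasserman (2002), Storey (2003) and Wen (2018). For sparse normal means, Castillo and Roquain (2020) obtained asymptotic FDR bounds for empirical Bayes spike-and-slab rules. Abraham, Castillo and Roquain (2022) treated the rule that controls the posterior FDP, assuming strong signals, and Banerjee, Castillo and Villers (2026) treated the horseshoe prior. Finite-sample control has been obtained by recalibrating the Bayes rule, as in Ahn, Lin and Mei (2022). Closest to our setting, Lin and Tokdar (2026) take known null and alternative densities and an exchangeable prior. They ask for posterior and frequentist control together, and determine by Monte Carlo, model by model, how far the posterior level must be lowered.

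The main contribution of this paper is a finite-sample answer for the unmodified posterior. With independent data, a simple null, a simple alternative, and a uniform or Beta$(1,b)$ prior on the proportion, we prove that
\begin{equation}\label{eq:main}
E_\bt\left[\frac{\text{realized FDP}}{\text{posterior expected FDP}}\right]\le 10
\end{equation}
for all $M$, all $\bt$, all pairs of distributions and all symmetric procedures. No condition is placed on sparsity, signal strength or tails. In particular, lowering the posterior level by a factor of ten always suffices. We then determine the order of the corresponding factor for composite alternatives with $d$ components. We also answer the question about BH in the simple setting: the fully Bayes rule is equivalent to BH in a uniform sense once discoveries are plentiful, and the maximum likelihood plug-in rule admits no bound like (\ref{eq:main}). Finally, we show what survives and what fails under the frailty-induced dependence of Wu and Pe\~na.

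The paper is arranged as follows. Section \ref{sec:elements} gives the setting and a leave-one-out inequality. Section \ref{sec:valid} proves (\ref{eq:main}) and its composite version. Section \ref{sec:concrete} applies these to specific procedures and makes the comparison with BH. Section \ref{sec:dep} treats dependent data, Section \ref{sec:illus} gives the frailty counterexample, and Section \ref{sec:conclude} closes with some remarks.

\section{Elements of the Decision Problem}\label{sec:elements}

\subsection{Loss Functions and Decision Functions}

Write $M_1=|\bt|=\sum_m\theta_m$ and $M_0=M-M_1$. For an action $\ba$, let $R=\sum_ma_m$, $V=\sum_ma_m(1-\theta_m)$ and $V'=\sum_m(1-a_m)\theta_m$. The five losses of Wu and Pe\~na are the false positive, false discovery, false negative, false nondiscovery and missed discovery proportions,
\[
\mathrm{FP}=\frac VM,\quad \FDP=\frac V{R\vee1},\quad \mathrm{FN}=\frac{V'}M,\quad
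\mathrm{FNP}=\frac{V'}{(M-R)\vee1},\quad \MDP=\frac{V'}{M_1\vee1}.
\]
We use $\Pi$ and $E_\Pi$ for the Bayesian model, and $E_\bt$ for expectation under the true distribution of the data at a fixed $\bt$. Thus $\FDR=E_\bt\FDP$. Put
\[
\ell_m=\Pi(\theta_m=0\mid\X),\qquad \tilde L(\ba,\X)=E_\Pi[L(\ba,\bt)\mid\X],
\]
so that $\widetilde{\FDP}=\sum_ma_m\ell_m/(R\vee1)$.

A possibly randomized decision function $\delta$ is {\em symmetric} if, for every permutation $\sigma$ of the coordinates, $\delta(\sigma\x)$ has the law of $\sigma\delta(\x)$. Our object of study is
\[
\kappa_L(\delta,\bt)=E_\bt\left[\frac{L(\delta(\X),\bt)}{\tilde L(\delta(\X),\X)}\right],\qquad\text{with } 0/0=0 .
\]
Judging a reported loss by such a ratio is an idea of Gr\"unwald (2023), who constructs a replacement for the posterior that keeps the ratio below one. If $\delta$ always has $\widetilde{\FDP}\le\alpha$, then
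\begin{equation}\label{eq:fdr}
\FDR\le\alpha\,\kappa_{\FDP}(\delta,\bt).
\end{equation}
A bound on $\kappa_{\FDP}$ says more than (\ref{eq:fdr}), since it also covers levels chosen after seeing the data.

\subsection{Models and Priors}\label{sec:models}

All densities are taken with respect to $\sigma$-finite measures, denoted by $\mu$. Let $q_{m0}$ be the null density of $X_m$. Let $q$ be any joint density for $\X$, and let $q_S$ be its marginal on $S\subseteq\{1,\dots,M\}$. When $S$ is the set of false nulls, the Bayesian model gives $\X$ the density
\begin{equation}\label{eq:model}
p_S(\x)=q_S(\x_S)\prod_{m\notin S}q_{m0}(x_m).
\end{equation}
This covers independent alternatives, alternatives that share a frailty, and composite alternatives whose effect sizes have been integrated against a hierarchical prior.

The prior gives probability $W_{|S|}$ to $S$. We call it {\em monotone} if $\Pi(|\bt|=k)$ is nonincreasing in $k$, that is, if
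\begin{equation}\label{eq:monotone}
(M-k)W_{k+1}\le(k+1)W_k,\qquad 0\le k<M.
\end{equation}
The main example takes the $\theta_m$ to be independent Bernoulli$(\pi)$ given $\pi$, with $\pi\sim\mathrm{Beta}(1,b)$ and $b\ge1$. Then
\begin{equation}\label{eq:odds}
W_{k+1}/W_k=(k+1)/(M-k-1+b)\le M,
\end{equation}
and (\ref{eq:monotone}) holds. The case $b=1$ is the uniform prior.

Let $g=\sum_SW_{|S|}p_S$ be the marginal density of $\X$, and let $g_{-m}$ be that of $\X_{-m}$, the data without $X_m$. The following inequality holds at every data point.

\begin{lem}\label{lem:loo}
In model (\ref{eq:model}) with a monotone prior,
\[
\sum_{m=1}^Mq_{m0}(x_m)\,g_{-m}(\x_{-m})\le(M+1)\,g(\x).
\]
\end{lem}

\pf Integrating $x_m$ out of $p_S$ and then multiplying by $q_{m0}(x_m)$ gives $p_{S\setminus\{m\}}$. Therefore
\begin{equation}\label{eq:drop}
q_{m0}\,g_{-m}=\sum_{S\not\ni m}(W_{|S|}+W_{|S|+1})\,p_S .
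\end{equation}
After summing over $m$, a set $S$ of size $k<M$ has coefficient $(M-k)(W_k+W_{k+1})$. By (\ref{eq:monotone}) this is at most $(M+1)W_k$. \qed

\section{Validity of the Posterior Loss}\label{sec:valid}

In this section the $X_m$ share a sample space. We discard the points at which all the densities under consideration vanish.

A {\em selector} is a measurable function $s(y;\mathbf{z})\ge0$, symmetric in the $M-1$ coordinates of $\mathbf z$, such that the numbers $s_m(\x)=s(x_m;\x_{-m})$ have sum at most one. Suppose that $\delta$ is symmetric and the Bayesian model is exchangeable. Averaging $a_m\ell_m/\sum_ja_j\ell_j$ over the randomization in $\ba=\delta(\x)$ then gives a selector. In the models below $\ell_m>0$ almost surely when $\theta_m=0$, so
\begin{equation}\label{eq:selector}
\kappa_{\mathrm{FP}}=\kappa_{\FDP}=E_\bt\sum_{m:\theta_m=0}\frac{s_m(\X)}{\ell_m}.
\end{equation}

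We will use one property of selectors. Let $(y,\Y)$ consist of $M$ independent observations, and suppose that $j$ of the coordinates of $\Y$ have the same law as $y$. These $j+1$ observations are exchangeable and $\sum_ms_m\le1$. Hence, for every symmetric $h\ge0$,
\begin{equation}\label{eq:exch}
(j+1)\,E[s(y;\Y)h(y,\Y)]\le E\,h(y,\Y).
\end{equation}

\subsection{Validity in Simple Hypotheses}\label{sec:simple}

Let the $X_m$ be independent, with density $q_0$ if $\theta_m=0$ and density $q_1$ if $\theta_m=1$. Write $f_\pi=(1-\pi)q_0+\pi q_1$.

\begin{thm}\label{thm:simple}
Use the prior $\pi\sim\mathrm{Beta}(1,b)$ with $b\ge1$. For every $M$, every pair $(q_0,q_1)$, every $\bt$ and every symmetric $\delta$,
\[
\kappa_L(\delta,\bt)\le10
\]
when $L$ is $\mathrm{FP}$ or $\FDP$. If $b=1$, the bound holds for all five losses.
\end{thm}

\pf {\em Step 1: leaving one observation out.} Fix $n\ge1$ and $k\ge0$ with $n+k=M$. Let $\Y$ consist of independent observations, $n-1$ from $q_0$ and $k$ from $q_1$. Put $\hat\pi=E_\Pi(\pi\mid\Y)$ and $\rho=\hat\pi/(1-\hat\pi)$. For a selector $s$, put $A_i=\int s(y;\Y)q_i(y)\dd\mu(y)$. We will show that
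\begin{equation}\label{eq:T}
T:=nE\left[\frac1{1-\hat\pi}\int s(y;\Y)f_{\hat\pi}(y)\dd\mu(y)\right]=nE[A_0+\rho A_1]\le10 .
\end{equation}
When $\X_{-m}=\Y$, we have $\ell_m=(1-\hat\pi)q_0(X_m)/f_{\hat\pi}(X_m)$. So (\ref{eq:selector}) is at most $T$ if $M_0=n$, and it is zero if $M_0=0$. The first assertion therefore follows from (\ref{eq:T}).

By (\ref{eq:exch}), $nEA_0\le1$ and $(k+1)EA_1\le1$. The posterior odds $\rho$ are a weighted average of the ratios (\ref{eq:odds}), so $\rho\le M$. Hence $T\le1+nM/(k+1)\le1+n^2$, which settles the case $n\le3$. Assume from now on that $n\ge4$.

{\em Step 2: absorbing the false nulls into the null density.} Put
\[
\pi_*=(k+1)/M,\qquad f_*=f_{\pi_*},\qquad \Lambda=q_1/f_*\le1/\pi_* .
\]
For $\pi\ge\pi_*$, define $t$ by $1-\pi=(1-\pi_*)(1-t)$, so that $f_\pi=(1-t)f_*+tq_1$. Conditionally on $\pi\ge\pi_*$, the prior of $t$ is again Beta$(1,b)$. Thus this conditioning produces a Bayesian model of the same form, with null density $f_*$.

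Let $p=p(\Y)$ be the posterior mean of $t$ in that model, and put
\[
\omega=p/(1-p)\le M,\qquad B=B(y;\Y)=1-p+p\Lambda(y).
\]
Conditioning on $\pi\ge\pi_*$ can only raise the posterior mean of $\pi$. So $1-\hat\pi\ge(1-\pi_*)(1-p)$. Since $1-\pi_*=(n-1)/M$, this gives
\begin{equation}\label{eq:rho}
n\rho\le\frac n{n-1}\,(k+1+M\omega).
\end{equation}

Define a measure $\nu$ on pairs $(y,\Y)$ by
\[
\int h\dd\nu=M\,E\int h(y,\Y)\,s(y;\Y)f_*(y)\dd\mu(y).
\]
Let $E^{(i)}$ denote expectation when $y\sim q_i$ independently of $\Y$. As $Mf_*=(n-1)q_0+(k+1)q_1$, inequality (\ref{eq:exch}) gives, for symmetric $h\ge0$,
\begin{equation}\label{eq:nu}
\int h\dd\nu\le\frac{n-1}nE^{(0)}h+E^{(1)}h .
\end{equation}
In particular, $\nu$ has mass at most $2$. Now $ME[\omega A_1]=\int\omega\Lambda\dd\nu$ and $\omega\Lambda=(B-1)+\omega B$. So (\ref{eq:rho}) yields
\begin{equation}\label{eq:split}
T\le1+\frac n{n-1}\left\{1+\int(B-1)\dd\nu+\int\omega B\dd\nu\right\}.
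\end{equation}

{\em Step 3: the first integral.} Lemma \ref{lem:loo}, applied to the model with null density $f_*$, says that
\[
\sum_{m=1}^M\left\{\frac1{B(x_m;\x_{-m})}-1\right\}\le1\quad\text{for all }\x .
\]
Take expectations with $k+1$ coordinates drawn from $q_1$ and $n-1$ from $q_0$. With $\phi_i(p)=\int\{(1-p+p\Lambda)^{-1}-1\}q_i\dd\mu$, we obtain
\begin{equation}\label{eq:phi}
(k+1)E\phi_1(p(\Y))+(n-1)E\phi_0(p(\Y'))\le1,
\end{equation}
where $\Y'$ is $\Y$ with one null observation replaced by a non-null one.

The variable $\Lambda$ is an increasing function of $q_1/q_0$, so it is stochastically larger under $q_1$ than under $q_0$. Since $\int\Lambda f_*\dd\mu=1$, it follows that $\int\Lambda q_0\dd\mu\le1\le\int\Lambda q_1\dd\mu$. The function $\phi_0$ is convex and $\phi_0'(0)=1-\int\Lambda q_0\dd\mu\ge0$, so $\phi_0$ is nondecreasing. Also $p(\Y)$ is nondecreasing in each $\Lambda(Y_j)$, because raising $\Lambda(Y_j)$ multiplies the posterior density by an increasing function of $t$. Hence $E\phi_0(p(\Y'))\ge E\phi_0(p(\Y))$. Using $\int Bf_*\dd\mu=1$, we deduce from (\ref{eq:phi}) that
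\[
M\,E\int\frac{(B-1)^2}Bf_*\dd\mu=M\,E\int\Big(\frac1B-1\Big)f_*\dd\mu\le1 .
\]
As $s\le1$, this gives $\int(B-1)^2B^{-1}\dd\nu\le1$. By the Cauchy--Schwarz inequality, $z=\int(B-1)\dd\nu$ satisfies $z^2\le\int B\dd\nu\le z+2$. Thus $z\le2$.

{\em Step 4: the second integral.} The posterior density of $t$ given $\Y$ is proportional to
\[
\psi(t)=(1-t)^{b-1}\prod_j\{1-t+t\Lambda(Y_j)\}.
\]
This function is log-concave with $\psi(0)=1$, so $\psi(t+u)\le\psi(t)\psi(u)$. Therefore
\begin{align*}
\int_0^1t\psi(t)\dd t=\iint_{t,u\ge0,\;t+u\le1}\psi(t+u)\dd t\dd u
&\le\int_0^1\!\!\int_0^1(2-t-u)\psi(t)\psi(u)\dd t\dd u\\
&=2\int_0^1\psi(t)\dd t\int_0^1(1-t)\psi(t)\dd t .
\end{align*}
In other words, $\omega\le2\int\psi$. Hence $\omega B\le2K$, where
\[
K(y,\Y)=\int_0^1\psi(t)\{1-t+t\Lambda(y)\}\dd t
\]
is symmetric in all $M$ observations. Under $E^{(1)}$ the densities of these observations average to $f_*$. So the expectations of the $M$ factors $1-t+t\Lambda$ average to one, and their product is at most one. Thus $E^{(0)}K\le E^{(1)}K\le1/b$, and (\ref{eq:nu}) gives $\int\omega B\dd\nu\le(2/b)\{1+(n-1)/n\}$. Substituting into (\ref{eq:split}),
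\[
T\le1+\frac2b+\frac n{n-1}\Big(3+\frac2b\Big)\le3+\frac{20}3<10 .
\]

{\em Step 5: the Type II losses.} Let $b=1$. The prior is unchanged when the labels $0$ and $1$ are interchanged, which gives the bounds for FN and FNP.

For MDP, observe that $W_{j+1}/(j+1)=(W_j+W_{j+1})/(M+1)$. Consequently
\[
\lambda_m:=E_\Pi\Big[\frac{\theta_m}{|\bt|\vee1}\,\Big|\,\X\Big]=\frac{q_1(X_m)}{(M+1)f_{\hat\pi}(X_m)},
\]
with $\hat\pi$ computed from $\X_{-m}$. If $M_1=0$ the loss is zero, so let $M_1=k+1$ and $n=M-k$. Form the selector from $(1-a_m)\lambda_m/\sum_j(1-a_j)\lambda_j$, and put $J=\int s(y;\Y)f_{\hat\pi}(y)\dd\mu(y)$. As in (\ref{eq:selector}),
\[
\kappa_{\MDP}=\frac1{k+1}E_\bt\sum_{m:\theta_m=1}\frac{s_m}{\lambda_m}\le(M+1)EJ .
\]
By (\ref{eq:T}) and its version with the labels interchanged, $nE[J/(1-\hat\pi)]\le10$ and $(k+1)E[J/\hat\pi]\le10$. Since $n+k+1=M+1$, the Cauchy--Schwarz inequality gives $n^2/(1-\hat\pi)+(k+1)^2/\hat\pi\ge(M+1)^2$. Hence $(M+1)^2EJ\le10(M+1)$. \qed

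For comparison, the prior average of $\kappa_L$ is at most one, and under the uniform prior this yields only $\kappa_L\le M+1$. The constant in Theorem \ref{thm:simple} cannot be less than $2$: take $M=b=1$, $q_1\ll q_0$, and always reject.

\subsection{Validity in Composite Hypotheses}\label{sec:composite}

Now let $q_0,q_1,\dots,q_d$ be arbitrary densities, with $d\ge1$. The $X_m$ are independent with densities $q_{\gamma_m}$. The labels $\gamma_m\in\{0,\dots,d\}$ are fixed and unknown, and $\theta_m=I(\gamma_m\ne0)$. In the Bayesian model the labels are independent draws from a weight vector $w=(w_0,\dots,w_d)$, which is uniformly distributed on the simplex $\Delta$. Write $f_w=\sum_iw_iq_i$.

We first need a concentration bound whose constants do not depend on the $q_i$. Its proof combines the shrinking of the simplex used by Blum and Kalai (1999) with a localized prior in the manner of Zhang (2006).

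\begin{lem}\label{lem:conc}
Let $\Y$ consist of $N\ge1$ independent observations with fixed labels, and let $\bar w$ be the vector of label proportions. Put $\hat w=E_\Pi(w\mid\Y)$ and $H^2(w)=\int(\sqrt{f_w}-\sqrt{f_{\bar w}})^2\dd\mu$. There is a random variable $\Psi\ge0$, with $E\Psi\le9d$ and $E\Psi^2\le400d^2$, such that
\[
NE_\Pi[H^2(w)\mid\Y]\le\Psi\qquad\text{and}\qquad U(\Y):=\frac{N\bar w_0+1}{N\hat w_0}\le3\Psi+9d .
\]
\end{lem}

\pf Let $\mathcal L(w)=\prod_jf_w(Y_j)/f_{\bar w}(Y_j)$. This function is log-concave and $\mathcal L(\bar w)=1$. Let $\mathcal L_*$ be its maximum over $\Delta$, and put
\[
\Psi=\log\mathcal L_*+NE_\Pi[H^2\mid\Y].
\]
For $G\ge0$, $v\in\Delta$ and $0<t<1$, a change of variables shows that
\begin{equation}\label{eq:shrink}
\int_\Delta G(w)\dd w\ge t^d\int_\Delta G(tw+(1-t)v)\dd w .
\end{equation}
Write $w'=(w+\bar w)/2$. Shrinking first toward a maximizer with $t=1/4$, and then toward $\bar w$ with $t=1/2$, gives
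\[
\int\mathcal L\dd w\ge4^{-d}\mathcal L_*^{3/4}\int\mathcal L^{1/4}\dd w\ge8^{-d}\mathcal L_*^{3/4}\int\mathcal L(w')^{1/4}\dd w .
\]
Let $I=\int e^{-NH^2(w)/4}\dd w$, and define
\[
\xi_1=\frac1I\int\mathcal L(w)^{1/2}e^{NH^2(w)/4}\dd w,\qquad
\xi_2=\frac1I\int\mathcal L(w')^{-1/4}e^{-NH^2(w)/2}\dd w .
\]
By the Cauchy--Schwarz inequality, $\int\mathcal L(w')^{1/4}\dd w\ge I/\xi_2$. Together with Jensen's inequality and $\mathcal L\le(\mathcal L_*\mathcal L)^{1/2}$, this gives
\[
e^{\Psi/4}\le\mathcal L_*^{1/4}\,\frac{\int\mathcal Le^{NH^2/4}\dd w}{\int\mathcal L\dd w}\le8^d\xi_1\xi_2 .
\]

By the arithmetic--geometric mean inequality, $E\prod_jG(Y_j)\le(\int Gf_{\bar w}\dd\mu)^N$ for $G\ge0$. Hence $E\mathcal L(w)^{1/2}\le e^{-NH^2(w)/2}$. Moreover,
\[
\int\frac{f_{\bar w}^2}{f_{w'}}\dd\mu=1+\frac12\int\frac{(f_w-f_{\bar w})^2}{f_w+f_{\bar w}}\dd\mu\le1+H^2(w),
\]
so Jensen's inequality gives $E\mathcal L(w')^{-1/4}\le e^{NH^2(w)/4}$. Thus $E\xi_1\le1$ and $E\xi_2\le1$, and therefore $Ee^{\Psi/8}\le8^{d/2}$. It follows that $E\Psi\le4d\log8\le9d$ and $P(\Psi>4d\log8+z)\le e^{-z/8}$. The tail bound gives $(E\Psi^2)^{1/2}\le4d\log8+8\sqrt2\le20d$.

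For the last assertion, apply (\ref{eq:shrink}) with $G=w_0\mathcal L$, $v=\bar w$ and $t=1-\tau$, where $\tau=1/(1+d+\log\mathcal L_*)$. This gives
\[
\int w_0\mathcal L\dd w\ge(1-\tau)^d\tau\bar w_0\int\mathcal L^{1-\tau}\dd w\ge\tau\bar w_0(1-\tau)^d\mathcal L_*^{-\tau}\int\mathcal L\dd w\ge\frac{\tau\bar w_0}e\int\mathcal L\dd w .
\]
So $\bar w_0/\hat w_0\le e(1+d+\Psi)$. Conditioning on the labels in the Bayesian model shows that $\hat w_0\ge1/(N+d+1)$. Hence $U\le e(1+d+\Psi)+d+2\le3\Psi+9d$. \qed

\begin{thm}\label{thm:composite}
There is an absolute constant $C$ such that $\kappa_{\FDP}\le Cd^2$ for all $M$, all $q_0,\dots,q_d$, all fixed labels and all symmetric $\delta$. Conversely, for the rule that rejects when $\ell_m<\alpha$, the supremum of $\FDR/\alpha$ over these problems and over $\alpha$ is at least $d^2/4$.
\end{thm}

\pf For $M=1$, (\ref{eq:selector}) is at most $d+1$. Let $M\ge2$ and $M_0\ge1$. Let $\Y$ be the data with one null observation removed, and use the notation of Lemma \ref{lem:conc} with $N=M-1$. Then $M_0=N\bar w_0+1$, and the removed observation has $\ell_m=\hat w_0q_0(X_m)/f_{\hat w}(X_m)$.

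We have $f_{\hat w}\le2f_{\bar w}+2(\sqrt{f_{\hat w}}-\sqrt{f_{\bar w}})^2$, and $NH^2(\hat w)\le\Psi$ because $H^2$ is convex. So (\ref{eq:selector}) gives
\begin{equation}\label{eq:comp}
\kappa_{\FDP}\le2E[U(\Y)\Psi]+2\sum_{i=0}^dN\bar w_i\,E^{(i)}[U(\Y)s(y;\Y)],
\end{equation}
where again $y\sim q_i$ under $E^{(i)}$. By Lemma \ref{lem:conc}, the first term is at most an absolute multiple of $d^2$.

To handle the sum, we replace $U(\Y)$ by a symmetric function of $(y,\Y)$. The posterior of $w$ given $\Y$ is log-concave. Hence every nonnegative linear function $\zeta$ of $w$ has a log-concave survival function (Pr\'ekopa, 1973), and so, conditionally on $\Y$,
\[
E_\Pi\zeta^2=2\int_0^\infty\!\!\int_0^\infty\Pi(\zeta>t+u)\dd t\dd u\le2(E_\Pi\zeta)^2 .
\]
Apply this to $w_0$ and to $f_w(y)$. The Cauchy--Schwarz inequality then gives
\[
\hat w_0(y,\Y)=\frac{E_\Pi[w_0f_w(y)\mid\Y]}{E_\Pi[f_w(y)\mid\Y]}\le2\hat w_0(\Y).
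\]
Since $M\le2N$, it follows that $U(\Y)\le4U(y,\Y)$, where $U(y,\Y)$ is the variable of Lemma \ref{lem:conc} for the enlarged sample. By (\ref{eq:exch}) and that lemma, each summand in (\ref{eq:comp}) is at most $4E^{(i)}U(y,\Y)\le144d$. This proves the upper bound.

For the lower bound, let $r=\lfloor d/2\rfloor$ and $\lambda=\alpha(r+1)(d-r)\ge\alpha d^2/4$. Let $q_0,\dots,q_r$ be Bernoulli with success probability $\lambda/(M+r)$, and let the remaining $q_i$ be the point mass at $1$. Let all labels be $0$. If $\X_{-m}=\mathbf 0$, the posterior of $w_0+\dots+w_r$ given $\X_{-m}$ is Beta$(M+r,d-r)$. Then
\[
\hat w_0=\frac{M+r}{(r+1)(M+d)}\qquad\text{and}\qquad f_{\hat w}(1)>\frac{d-r}{M+d},
\]
so $X_m=1$ implies $\ell_m<\alpha$. The FDR is therefore at least the probability of exactly one success, which tends to $\lambda e^{-\lambda}$ as $M\to\infty$. Finally let $\alpha\to0$. \qed

Because the labels are arbitrary, Theorem \ref{thm:composite} extends to many dependent data structures. Suppose that, given a latent variable $Z$, the $X_m$ are independent and the null ones have density $q_0$. Suppose also that each non-null density is a mixture of $q_1,\dots,q_d$, with weights depending in any way on $m$ and $Z$. Conditioning on $Z$ and on the mixture labels gives the same bound, with no knowledge of the law of $Z$.

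\section{Some Concrete Procedures}\label{sec:concrete}

We return to the setting of Section \ref{sec:simple}. Ties between actions are broken symmetrically.

\subsection{Bayes Procedures}

For the loss $C_0\mathrm{FP}+C_1\mathrm{FN}$, the BMDF rejects when $\ell_m<C_1/(C_0+C_1)$. By Theorem \ref{thm:simple} and (\ref{eq:fdr}), its FDR is at most $10C_1/(C_0+C_1)$ at every $\bt$.

For the losses $C_0\FDP+C_1\mathrm{FNP}$ and $C_0\FDP+C_1\MDP$, making no discoveries costs at most $C_1$. So the BMDF has $\widetilde{\FDP}\le C_1/C_0$, and its FDR is at most $10C_1/C_0$. When $b=1$, each of the three total losses also has $\kappa_L\le20$, since a ratio of two sums is at most the sum of the termwise ratios.

The rule of M\"uller et al.\ (2004) and Sun and Cai (2007) rejects the hypotheses with the $R_{\rm B}(\alpha)$ smallest $\ell_m$, where
\[
R_{\rm B}(\alpha)=\max\{r\ge0:\hat V(r)\le\alpha r\},\qquad\hat V(r)=\ell_{(1)}+\dots+\ell_{(r)} .
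\]
Its FDR is at most $10\alpha$. When run at level $\alpha/10$, it therefore controls both the posterior and the frequentist FDR at level $\alpha$, whatever $q_0$ and $q_1$ may be.

\subsection{The Plug-in Empirical Bayes Procedure}

Replacing $\pi$ by its maximum likelihood estimate on $[0,1]$ destroys these guarantees. Let $q_0$ be $N(0,1)$, let $q_1$ be $N(\tau,1)$, and let all nulls be true. The log-likelihood is concave in $\pi$. Its derivative at $\pi=1$, divided by $\tau$, tends to $\sum_mX_m$ as $\tau\downarrow0$. So the estimate equals one with probability tending to $1/2$, and in that case every plug-in null probability is zero. The worst-case FDR is thus at least $1/2$, for every $M$ and every $\alpha>0$. This degeneracy of the estimate was pointed out by Scott and Berger (2010).

\subsection{The BH Procedure}

Take $b=1$. Assume that $q_1\ll q_0$ and that $q_1/q_0$ has a continuous distribution under $q_0$. Let $P_m$ be the $p$-value of the likelihood ratio test based on $X_m$. We have
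\[
\ell_m=E_\Pi[\ell_m(\pi)\mid\X],\qquad\text{where }\ell_m(\pi)=(1-\pi)q_0(X_m)/f_\pi(X_m),
\]
so the $\ell_m$ and the $P_m$ rank the hypotheses in the same order. Let $V(r)$ be the number of true nulls among the first $r$. The oracle BH procedure, which is told $M_0$, rejects the first
\[
R_{\rm BH}(\alpha)=\max\{r\ge0:M_0P_{(r)}\le\alpha r\}
\]
hypotheses, where $P_{(0)}=0$.

\begin{thm}\label{thm:bh}
For each $\varepsilon\in(0,1)$ there is an integer $r_0$, depending on $\varepsilon$ alone, with the following property. For all $M$, $q_0$, $q_1$, $\bt$ and $0<\alpha\le M_0/M-\varepsilon$, there is an event of probability at least $1-\varepsilon$ on which $R_{\rm BH}(\alpha)\ge r_0$ implies
\begin{equation}\label{eq:bh}
|\hat V(r)-M_0P_{(r)}|\le\varepsilon r\quad\text{and}\quad|V(r)-M_0P_{(r)}|\le\varepsilon r\qquad\text{for }r_0\le r\le M,
\end{equation}
and hence
\[
R_{\rm BH}(\beta-\varepsilon)\le R_{\rm B}(\beta)\le R_{\rm BH}(\beta+\varepsilon)\qquad\text{for all }\beta\ge\alpha+\varepsilon .
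\]
\end{thm}

\pf Put $\eta=\varepsilon^3/31$, $t=18/(\eta^3\varepsilon)$ and $r_0=\lfloor2t\rfloor+1$. We may assume that $M\ge r_0$. Let $\pi_\circ=M_1/M$, let $F_1$ be the non-null distribution function of $P_m$, and put $F_\pi(u)=(1-\pi)u+\pi F_1(u)$ and $F=F_{\pi_\circ}$. Consider the three nondecreasing processes
\[
\sum_mI(P_m\le u),\qquad\sum_m(1-\theta_m)I(P_m\le u),\qquad\sum_m\ell_m(\pi_\circ)I(P_m\le u).
\]
Their means are $MF(u)$, $M_0u$ and $M_0u$, and their variances are at most $MF(u)$.

Use the grid consisting of $u=1$ and the points at which $MF(u)=t(1+\eta)^i$, $i\ge0$. By Chebyshev's inequality, all three processes are within $\eta MF(u)$ of their means on the whole grid, except with probability $9/(\eta^3t)=\varepsilon/2$. By monotonicity they are then within $3\eta MF(u)$ of their means whenever $MF(u)\ge t$. Next, Lemma \ref{lem:conc} with $d=1$ and Markov's inequality show that
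\begin{equation}\label{eq:post}
\Pi\{MH^2(\pi)>\eta^2t\mid\X\}\le\eta,
\end{equation}
except with probability $9/(\eta^3t)=\varepsilon/2$. We work outside these two exceptional events.

Fewer than $r_0$ of the $p$-values lie at or below the first grid point. So for $r\ge r_0$ we have $MF(P_{(r)})\ge t$ and $|r-MF(P_{(r)})|\le3\eta MF(P_{(r)})$. In particular $MF(P_{(r)})\le2r$. Hence, at $u=P_{(r)}$, the second and third processes are within $6\eta r$ of $M_0P_{(r)}$. This proves the bound for $V(r)$.

Now suppose that $r=R_{\rm BH}(\alpha)\ge r_0$, and let $u=P_{(r)}$. Then
\[
u\le\alpha r/M_0\le(1-\varepsilon)(1+3\eta)F(u)\le(1-\varepsilon/2)F(u).
\]
Thus $\pi_\circ\{F_1(u)-u\}=F(u)-u\ge\varepsilon F(u)/2>0$. If $MH^2(\pi)\le\eta^2t$, the triangle inequality in $L^2(\mu)$ gives
\[
|F_\pi(u)^{1/2}-F(u)^{1/2}|\le H(\pi)\le\eta F(u)^{1/2}.
\]
Therefore $|\pi-\pi_\circ|\{F_1(u)-u\}\le3\eta F(u)$, and so $|\pi-\pi_\circ|\le6\eta\pi_\circ/\varepsilon$. Since $1-\pi_\circ\ge\varepsilon$, both $\pi/\pi_\circ$ and $(1-\pi)/(1-\pi_\circ)$ are within $6\eta/\varepsilon^2<1/2$ of one. It follows that $|\ell_m(\pi)-\ell_m(\pi_\circ)|\le24\eta/\varepsilon^2$ for all $m$. By (\ref{eq:post}), $|\ell_m-\ell_m(\pi_\circ)|\le25\eta/\varepsilon^2$ for all $m$. Combined with the bound for the third process, this proves (\ref{eq:bh}).

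The last assertion follows on applying (\ref{eq:bh}) first at $r=R_{\rm BH}(\beta-\varepsilon)\ge r_0$ and then at $r=R_{\rm B}(\beta)$. \qed

Thus the factor $10$ disappears once discoveries are plentiful. The realized FDP, the posterior FDP and the oracle BH estimate then agree simultaneously for all lists of length at least $r_0$. The required number of discoveries does not grow with $M$ and does not depend on the densities.

\section{Dependent and Misspecified Data Structure}\label{sec:dep}

We now compute the posterior from the general model (\ref{eq:model}). The tests may be heterogeneous and the alternatives may have any copula. One example is the frailty model $q(\x)=\int\prod_mq_{m1}(x_m\mid z)\,G(\mathrm dz)$.

We do not assume that this model is correct for the false nulls. We assume only that the null observations are independent with densities $q_{m0}$, that they are independent of the non-null observations, and that $0<g(\X)<\infty$ almost surely. The joint law of the non-null observations is otherwise arbitrary.

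The prior is assumed to be monotone and to satisfy, for some $\bar\pi<1$,
\begin{equation}\label{eq:cap}
W_{k+1}\le\frac{\bar\pi}{1-\bar\pi}\,W_k,\qquad0\le k<M.
\end{equation}
An example is $\pi$ uniform on $[0,\bar\pi]$. It is monotone because $(M+1)\bar\pi\,\Pi(|\bt|=k)$ is the probability that a Binomial$(M+1,\bar\pi)$ variable exceeds $k$.

\begin{thm}\label{thm:dep}
Under these assumptions, let $\bar\alpha=\alpha/(1-\bar\pi)\in(0,1)$. The following bounds hold for every $M$ and $\bt$, and $\delta$ need not be symmetric.
\begin{enumerate}
\item[(i)] If $\delta$ rejects only hypotheses with $\ell_m\le\alpha$, then
\[
E_\bt[\FDP\,(1-\MDP)]\le\frac{E_\bt V}{M_1+1}\le\frac{\bar\alpha}{(1-\bar\alpha)^2}.
\]
\item[(ii)] If $\delta$ always has $\widetilde{\FDP}\le\alpha$, then $E_\bt[\FDP\,(1-\MDP)]\le\bar\alpha+\sqrt{\bar\alpha}$.
\end{enumerate}
\end{thm}

\pf For each true null $m$, put $B_m=g(\X)/\{q_{m0}(X_m)g_{-m}(\X_{-m})\}$. Integrating over $X_m$ shows that $E_\bt B_m\le1$. Lemma \ref{lem:loo} gives $\sum_{m:\theta_m=0}1/B_m\le M+1$. Hence
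\[
D=\sum_{m:\theta_m=0}\Big(B_m+\frac1{B_m}-2\Big)\quad\text{satisfies}\quad E_\bt D\le M_0+(M+1)-2M_0=M_1+1 .
\]
By (\ref{eq:drop}) and (\ref{eq:cap}), $1/B_m\le\ell_m/(1-\bar\pi)$. The function $\chi(u)=(1-u)_+^2/u$ is convex and nonincreasing, and each term of $D$ is at least $\chi(1/B_m)\ge0$. Therefore
\begin{equation}\label{eq:D}
D\ge\sum_{m:\theta_m=0,\ a_m=1}\chi\Big(\frac{\ell_m}{1-\bar\pi}\Big).
\end{equation}
Since $R-V\le M_1$, on the event $V\ge1$ we also have
\begin{equation}\label{eq:power}
(1-\MDP)/R\le1/(M_1+1).
\end{equation}

In case (i), (\ref{eq:power}) gives the first inequality. The second follows from (\ref{eq:D}), which gives $D\ge V\chi(\bar\alpha)$.

In case (ii), suppose that $V\ge1$. Jensen's inequality in (\ref{eq:D}) gives
\[
D\ge V\chi(\bar\alpha R/V)=(V-\bar\alpha R)_+^2/(\bar\alpha R),
\]
so $\FDP\le\bar\alpha+(\bar\alpha D/R)^{1/2}$. By (\ref{eq:power}), $\FDP\,(1-\MDP)\le\bar\alpha+\{\bar\alpha D/(M_1+1)\}^{1/2}$. This is also true when $V=0$. Take expectations and use Jensen's inequality once more. \qed

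Two consequences may be noted. First, either kind of rule makes a discovery only if some $\ell_m\le\alpha$. So, when all nulls are true, the probability of any discovery is at most $\bar\alpha/(1-\bar\alpha)^2$. Second, the FDR exceeds the stated bounds by at most $E_\bt\MDP$. It can be large only when many signals are being missed.

Monotonicity of the prior is the right condition. Suppose that $W_k,W_{k+1}>0$. Let $k$ coordinates be non-null and perfectly informative. Let the others be true nulls that are Bernoulli$(\varepsilon)$, with the point mass at $1$ as their alternative, where $\varepsilon=\alpha W_{k+1}/W_k$. A lone success among these has $\ell_m<\alpha$. So, as $\alpha\to0$, the rule that rejects when $\ell_m\le\alpha$ has
\[
E_\bt V\ge(M-k)\varepsilon(1-\varepsilon)^{M-k-1}=\{1+o(1)\}\,\alpha(k+1)\,\frac{\Pi(|\bt|=k+1)}{\Pi(|\bt|=k)} .
\]
A model-free bound of the form $\{1+o(1)\}\alpha(M_1+1)$ thus requires a monotone prior. Where the prior on $|\bt|$ is flat, the bound on $E_\bt V$ is sharp to first order, apart from the factor $1/(1-\bar\pi)$.

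\section{An Illustration with a Two-Point Frailty}\label{sec:illus}

The factor $1-\MDP$ in Theorem \ref{thm:dep} cannot be removed, even if the model is correct. Let the sample space be $[0,1]$. Given a frailty $Z\in\{1,2\}$, let the non-null observations be independent with distribution function $x^Z$. Their conditional densities are $q^{(1)}(x)=1$ and $q^{(2)}(x)=2x$, and their copula is Archimedean.

\begin{prop}\label{prop:frailty}
Let $0<\alpha\le1/4$, $0<\bar\pi\le1$ and $0<\varepsilon<1$. Let $P(Z=1)=\varepsilon$, and give $\pi$ the uniform prior on $[0,\bar\pi]$. For all large $M$, there are a null density $q_0$ and a state $\bt$ at which the correctly specified BMDF that rejects when $\ell_m<\alpha$ has $\FDR\ge1-2\varepsilon$.
\end{prop}

\pf Put $\lambda=\log(1/\varepsilon)$, $c=6\lambda/(\alpha\bar\pi)$, $\tau=\alpha\varepsilon e^{-3c}/4$ and $\beta=c/M$. Let $u_A$ be the uniform density on $A=[0,(c+\lambda)/M]$, and define $q_0$ by
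\[
q^{(1)}=(1-\tau-\beta)q_0+\tau q^{(2)}+\beta u_A .
\]
For large $M$ this is a density. It satisfies $q_0\ge5/6$ off $A$, and $\lambda/\{2(c+\lambda)\}\le q_0\le6\lambda/(5c)$ on $A$. Take $M_1=\lfloor M\tau\bar\pi/2\rfloor$, and condition on the event that the true frailty is $2$.

The number of null observations in $A$ converges in law to a Poisson variable with mean $\lambda(1-\tau\bar\pi/2)/(1-\tau)\ge\lambda$. With probability tending to one, no non-null observation lies in $A$. Let $N_A=O_P(1)$ be the total number of observations in $A$.

The posterior of $(Z,\pi)$ is proportional to $P(Z=z)\mathcal L_z(\pi)$ for $\pi\le\bar\pi$, where
\[
\mathcal L_z(\pi)=\prod_m\{(1-\pi)q_0(X_m)+\pi q^{(z)}(X_m)\}.
\]
Each factor of $\mathcal L_1(\pi)$ equals the corresponding factor of $\mathcal L_2(\tau\pi)$ plus $\pi\beta(u_A-q_0)$, and the latter factor is at least $q_0/2$. So, for large $M$,
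\begin{equation}\label{eq:ratio}
e^{-3c}\le\mathcal L_1(\pi)/\mathcal L_2(\tau\pi)\le(1+4c/\lambda)^{N_A}.
\end{equation}
The $L^1$ distance between $q^{(2)}$ and $q_0$ stays bounded away from zero. Lemma \ref{lem:conc} therefore shows that the density on $[0,1]$ proportional to $\mathcal L_2$ concentrates at $\tau\bar\pi/2$, in probability. Let $J=[2\bar\pi/5,3\bar\pi/5]$ and $I=\int_0^1\mathcal L_2$. By (\ref{eq:ratio}),
\[
\int_J\mathcal L_1\ge\{1-o_P(1)\}\,e^{-3c}I/\tau,\qquad\int_{[0,\bar\pi]\setminus J}\mathcal L_1=o_P(I).
\]
The posterior odds against the event $\{Z=1,\pi\in J\}$ are thus at most $\tau e^{3c}/\varepsilon+o_P(1)=\alpha/4+o_P(1)$. With probability tending to one, this event has posterior probability greater than $1-\alpha/2$.

Given $Z=1$ and $\pi\in J$, the null probability of an observation is $(1-\pi)q_0/\{(1-\pi)q_0+\pi\}$. This is at most $3\lambda/(c\bar\pi)=\alpha/2$ on $A$, and at least $5/14$ off $A$. Hence $\ell_m<\alpha$ on $A$, while $\ell_m\ge(7/8)(5/14)>1/4$ off $A$. So, with probability tending to one, the BMDF rejects exactly the observations in $A$, and all of them are null. Removing the conditioning gives $\liminf\FDR\ge(1-\varepsilon)(1-e^{-\lambda})=(1-\varepsilon)^2>1-2\varepsilon$. \qed

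In this example a few moderate signals look like many faint ones, and the flat prior on $\pi$ favors the second explanation. The shared frailty then carries that mistake into the region $A$. Theorem \ref{thm:composite} with $d=2$ applies to the same data. Treating the two frailty values as components of a composite alternative thus gives a bound on $\kappa_{\FDP}$ that the correctly specified BMDF does not have.

\section{Concluding Remarks}\label{sec:conclude}

For independent tests, the hierarchical Bayes correction for multiplicity is also a frequentist correction. It is valid within an absolute constant in every simple-versus-simple problem, and it matches the oracle BH procedure when discoveries are plentiful. Under arbitrary dependence among the false nulls, it continues to control the number of false discoveries per signal, though not the FDR.

Several limitations remain. The best constant in Theorem \ref{thm:simple} lies between $2$ and $10$, and the constants obtained in Theorems \ref{thm:composite} and \ref{thm:bh} are large. The null densities are assumed known. The FDR bounds require the true alternatives to be mixtures of the modeled ones, so they do not contain the asymptotic results of Castillo and Roquain (2020) for arbitrary sparse normal means. Such means are covered here by the weaker criterion of Theorem \ref{thm:dep}. We have also not compared the BMDF with the procedure of Pe\~na, Habiger and Wu (2011) for tests of unequal power. Finally, Proposition \ref{prop:frailty} exploits the preference of a flat prior for larger scales of $\pi$. It would be interesting to know whether a prior that is uniform in $\log\pi$ restores an FDR bound in every correctly specified frailty model.

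\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Abraham, K., Castillo, I., and Roquain, \'E. (2022), ``Empirical Bayes cumulative $\ell$-value multiple testing procedure for sparse sequences,'' {\em Electronic Journal of Statistics}, 16, 2033--2081.
\item Ahn, T., Lin, L., and Mei, S. (2022), ``Near-optimal multiple testing in Bayesian linear models with finite-sample FDR control,'' arXiv:2211.02778.
\item Banerjee, S., Castillo, I., and Villers, F. (2026), ``Multiple testing with the horseshoe,'' arXiv:2606.30375.
\item Benjamini, Y., and Hochberg, Y. (1995), ``Controlling the false discovery rate: a practical and powerful approach to multiple testing,'' {\em Journal of the Royal Statistical Society, Series B}, 57, 289--300.
\item Blum, A., and Kalai, A. (1999), ``Universal portfolios with and without transaction costs,'' {\em Machine Learning}, 35, 193--205.
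\item Bogdan, M., Ghosh, J. K., and Tokdar, S. T. (2008), ``A comparison of the Benjamini--Hochberg procedure with some Bayesian rules for multiple testing,'' arXiv:0805.2479.
\item Castillo, I., and Roquain, \'E. (2020), ``On spike and slab empirical Bayes multiple testing,'' {\em Annals of Statistics}, 48, 2548--2574.
\item Genovese, C., and Wasserman, L. (2002), ``Operating characteristics and extensions of the false discovery rate procedure,'' {\em Journal of the Royal Statistical Society, Series B}, 64, 499--517.
\item Gilliland, D. C., Hannan, J., and Huang, J. S. (1976), ``Asymptotic solutions to the two state component compound decision problem, Bayes versus diffuse priors on proportions,'' {\em Annals of Statistics}, 4, 1101--1112.
\item Gr\"unwald, P. (2023), ``The e-posterior,'' {\em Philosophical Transactions of the Royal Society A}, 381, 20220146.
\item Lin, J., and Tokdar, S. (2026), ``Joint frequentist and posterior validity in multiple testing via a betting framework,'' arXiv:2612.34870.
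\item M\"uller, P., Parmigiani, G., Robert, C., and Rousseau, J. (2004), ``Optimal sample size for multiple testing: the case of gene expression microarrays,'' {\em Journal of the American Statistical Association}, 99, 990--1001.
\item Pe\~na, E. A., Habiger, J. D., and Wu, W. (2011), ``Power-enhanced multiple decision functions controlling family-wise error and false discovery rates,'' {\em Annals of Statistics}, 39, 556--583.
\item Pr\'ekopa, A. (1973), ``On logarithmic concave measures and functions,'' {\em Acta Scientiarum Mathematicarum (Szeged)}, 34, 335--343.
\item Robbins, H. (1951), ``Asymptotically subminimax solutions of compound statistical decision problems,'' in {\em Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}, University of California Press.
\item Scott, J. G., and Berger, J. O. (2006), ``An exploration of aspects of Bayesian multiple testing,'' {\em Journal of Statistical Planning and Inference}, 136, 2144--2162.
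\item Scott, J. G., and Berger, J. O. (2010), ``Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem,'' {\em Annals of Statistics}, 38, 2587--2619.
\item Storey, J. D. (2003), ``The positive false discovery rate: a Bayesian interpretation and the $q$-value,'' {\em Annals of Statistics}, 31, 2013--2035.
\item Sun, W., and Cai, T. T. (2007), ``Oracle and adaptive compound decision rules for false discovery rate control,'' {\em Journal of the American Statistical Association}, 102, 901--912.
\item Wen, X. (2018), ``A unified view of false discovery rate control: reconciliation of Bayesian and frequentist approaches,'' arXiv:1803.05284.
\item Wu, W., and Pe\~na, E. A. (2011), ``Bayes multiple decision functions,'' arXiv:1110.0043.
\item Zhang, T. (2006), ``From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation,'' {\em Annals of Statistics}, 34, 2180--2210.
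\end{list}

\end{document}
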